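# False common trends in the likelihood of the multivariate Hodrick-Prescott filter

Claude

*Autonomous unpublished manuscript*

## Abstract

The multivariate Hodrick-Prescott filter rests on the smooth-trend model, whose likelihood is hard to maximize when there are many series. We locate the dimension at which this likelihood stops being unimodal. Consider $d$ series of length $N$, with $d$ at most a small multiple of $N$. The noises are linear combinations of independent sub-Gaussian variables, and the true signal-noise ratios are bounded away from zero. We prove that, with high probability, the likelihood has a single critical point if $d\le cN^{1/4}$, while for every integer $s$ with $CN^{1/4}\le s<d$ it has a non-global local maximum with exactly $s$ common trends. If $N^{1/4}\ll d\ll N$, the smallest number of trends at a local maximum is asymptotic to $(420N)^{1/4}/\pi$. Imposing a lower bound of order $(d/N)^{16/3}$ on the ratios removes all these maxima, and this order cannot be reduced. Finally, we show that the global maximum can be recovered from univariate fits of aggregated series through a convex program.

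## 1 Introduction

The smooth-trend model gives a statistical meaning to the filter of Hodrick & Prescott (1997): the smoothing constant is the inverse of a signal-noise ratio, which can be estimated (see Harvey (1989)). With $d$ series the ratio becomes a matrix, and its rank is the number of common trends. The usual way to estimate it is to maximize the Gaussian likelihood numerically.

Poloni & Sbrana (2015) give the convergence problems of this maximization as a reason to avoid it. They show that a change of variable splits the model into $d$ scalar ones, and they estimate it from univariate fits of aggregated series (the META method). In their application they also adjust the estimate so that no signal-noise ratio falls below $1/14400$. Their work raises three questions. Is the difficulty a property of the likelihood itself? From which dimension does it appear? And what does a floor on the ratios achieve?

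For a single series, maxima at a zero variance or at a moving average unit root are well understood (Anderson & Takemura (1986), Shephard & Harvey (1990), Davis & Dunsmuir (1996)). This "pile-up" matters when the true parameter is close to the boundary. For linear covariance models, Gross, Drton & Petrović (2012) count the solutions of the likelihood equations in some univariate designs. Zwiernik, Uhler & Richards (2017) show that, with enough i.i.d. replications, the likelihood is concave on a region that contains the global maximum. Pavlyshyn, Johnstone & Sztepanacz (2022) report convergence failures for multivariate variance components with as few as five variables. In vector autoregressions, Onatski & Wang (2018) explain why tests find spurious cointegration when $d$ is proportional to $N$. We know of no result on the local maxima of a structural time series model of growing dimension.

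We answer the three questions under the assumptions listed in the abstract. The likelihood is unimodal up to a dimension of order $N^{1/4}$ and no further. Beyond that order, the best fit with $s$ common trends is a local maximum of the *unrestricted* likelihood, for every $s$ from order $N^{1/4}$ up to $d-1$. This happens although the true model has no cointegration and is far from having any. We find the asymptotic value $(420N)^{1/4}/\pi\approx1.44N^{1/4}$ of the smallest such $s$, and we bound from below the depth of the valley around these maxima. We also determine the order $(d/N)^{16/3}$ of the floor that removes them. The existence of false maxima extends to truly cointegrated systems, provided that they have enough trends.

The mechanism is that $s$ fitted trends absorb roughly the $s$ lowest frequencies of the data, while the score at a zero ratio looks only at the lowest frequencies. The ability of integrated series to reproduce low-frequency functions is familiar from spurious regression and spurious factor analysis (Phillips (1998), Onatski & Wang (2021)). To turn it into a statement on the likelihood, we use the change of variable of Poloni & Sbrana to write each rank-restricted fit as a maximal volume problem.

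Section 2 derives this form of the likelihood. Section 3 states the theorems, and Section 4 evaluates the threshold at common sample sizes. The proofs of the theorems follow the conclusions.

## 2 Theoretical results

The model is
$$
y_t=\mu_t+\epsilon_t,\qquad \mu_{t+1}=\mu_t+\beta_t,\qquad \beta_{t+1}=\beta_t+\xi_t,\qquad t=1,\dots,N, \tag{1}
$$
with vectors of dimension $d$. A prime denotes transposition and a dot a derivative. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The following assumption is in force throughout. It includes Gaussian noises.

**Assumption 1.** We have $\epsilon_t=A_\epsilon\chi_t$ and $\xi_t=A_\xi\chi_t^*$. All the coordinates of all the vectors $\chi_t,\chi_t^*$ are independent, and each coordinate $X$ has mean $0$, variance $1$ and $\mathbb E\exp(X^2/\kappa^2)\le2$. The true covariances $\Sigma_\epsilon^0=A_\epsilon A_\epsilon'$ and $\Sigma_\xi^0=A_\xi A_\xi'$ have a nonsingular sum.

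Put $n=N-2$. Let $D$ be the $n\times N$ second difference matrix, and let $G=DD'$. This is the Toeplitz matrix with band $(1,-4,6,-4,1)$, and its eigenvalues are $0<g_1\le\dots\le g_n\le16$. Expanding the second differences of $y_t$ in an orthonormal eigenbasis of $G$ gives uncorrelated vectors $z_1,\dots,z_n\in\mathbb R^d$ with covariances $F_j^0=g_j\Sigma_\epsilon^0+\Sigma_\xi^0$. Up to a constant, the exact Gaussian log-likelihood of the differenced data is $\mathcal L=-n\ell/2$, where
$$
\ell(\Sigma_\epsilon,\Sigma_\xi)=\frac1n\sum_{j=1}^n\left(\log\det F_j+z_j'F_j^{-1}z_j\right),\qquad F_j=g_j\Sigma_\epsilon+\Sigma_\xi .
$$

Given a *floor* $\tau\in[0,1]$, the parameter space is the convex set
$$
\mathcal P_\tau=\{(\Sigma_\epsilon,\Sigma_\xi):\ \Sigma_\epsilon\succeq0,\ \ \Sigma_\xi\succeq\tau\Sigma_\epsilon,\ \ \Sigma_\epsilon+\Sigma_\xi\succ0\}.
$$
The usual maximum likelihood problem is the case $\tau=0$. The *ratios* of a point are the $d$ roots $\delta\in[\tau,\infty]$ of $\det(\Sigma_\xi-\delta\Sigma_\epsilon)=0$, with infinite roots when $\Sigma_\epsilon$ is singular. Its *trend rank* is the number of ratios larger than $\tau$. For $\tau=0$ this is $\operatorname{rank}\Sigma_\xi$, the number of common trends.

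A point is *critical* if the directional derivative of $\mathcal L$ towards every other point of $\mathcal P_\tau$ is nonpositive. All local maxima are critical, including those on the boundary. A local maximum is *spurious* if it is not global.

### 2.1 The univariate case

Define
$$
\gamma(\delta)=\det(G+\delta I)^{1/n},\qquad b(\delta)=\frac{\dot\gamma(\delta)}{\gamma(\delta)}=\frac1n\sum_j\frac1{g_j+\delta},\qquad R(\delta)=\frac{\gamma(\delta)}n\sum_j\frac{z_jz_j'}{g_j+\delta}.
$$
The functions $1/\gamma$, $\delta/\gamma$ and $R$ are smooth in $1/\delta$ at $\delta=\infty$, where they equal $0$, $1$ and $n^{-1}\sum_j z_jz_j'$.

An aggregate $w'y_t$ follows a scalar version of (1). If its ratio is fixed at $\delta$ and its scale is optimized, its criterion $\ell$ equals $1+\log w'R(\delta)w$. Its maximized likelihood is therefore summarized by
$$
\omega(w)=\min_{\tau\le\delta\le\infty}w'R(\delta)w ,
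$$
which is the finite-sample form of the fitted innovation variance. The derivative of the criterion is
$$
\frac{\partial}{\partial\delta}\log w'R(\delta)w=b(\delta)-\rho(w,\delta),\qquad
\rho(w,\delta)=\frac{\sum_j(w'z_j)^2(g_j+\delta)^{-2}}{\sum_j(w'z_j)^2(g_j+\delta)^{-1}}. \tag{2}
$$
Up to scaling, $\rho(w,0)$ is the statistic of Nyblom & Harvey (2001).

**Proposition 1.** *With absolute implied constants:*

1. *$g_j\asymp(j/n)^4$, and $g_j\sim(\pi j/n)^4$ when $j\to\infty$ and $j/n\to0$.*
2. *$\max(1,\delta)\le\gamma(\delta)\le6+\delta$, and $R(\delta)\succeq R(\infty)/17$.*
3. *$b(\delta)\asymp(\delta+n^{-4})^{-3/4}$ for $0\le\delta\le1$.*
4. *$b(0)\sim n^3/420$, and $b(\delta)\sim2^{-3/2}\delta^{-3/4}$ when $\delta\to0$ and $n^4\delta\to\infty$.*

*Proof.* Let $T$ be the Toeplitz matrix with band $(-1,2,-1)$. Its eigenvalues are $t_j=4\sin^2(\pi j/(2n+2))$ and its determinant is $n+1$. Since $G=T^2+e_1e_1'+e_ne_n'$, interlacing gives $g_j\ge t_j^2$, and $g_j\le t_{j+2}^2$ for $j\le n-2$. This proves the first claim and $\gamma\ge1$.

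Clearly $\gamma(\delta)\ge\delta$, and the arithmetic-geometric mean inequality gives $\gamma(\delta)\le6+\delta$. Hence $g_j+\delta\le17\gamma(\delta)$, which completes the second claim. The third follows from $b(\delta)\asymp n^3\sum_{j\le n}(j^4+n^4\delta)^{-1}$.

When $\delta\to0$ and $n^4\delta\to\infty$, dominated convergence gives $\delta^{3/4}b(\delta)\to\pi^{-1}\int_0^\infty(1+x^4)^{-1}dx=2^{-3/2}$.

Finally, $(G^{-1})_{kk}$ is the squared length of the shortest solution of $Dv=e_k$. This is the squared distance of the sequence $(t-k-1)_+$ from the affine sequences. In $L^2[0,1]$, the squared distance of $(t-u)_+$ from the affine functions is $u^3(1-u)^3/3$. Riemann sums then give $n^{-4}\operatorname{tr}G^{-1}\to\int_0^1u^3(1-u)^3\,du/3=1/420$. ∎

### 2.2 The multivariate case

We use the decoupling of Poloni & Sbrana (2015, Proposition 2), with a different scaling. By simultaneous diagonalization, the points of $\mathcal P_\tau$ are exactly the pairs that satisfy
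$$
W'\Sigma_\epsilon W=\operatorname{diag}\left(\frac1{\gamma(\delta_i)}\right),\qquad W'\Sigma_\xi W=\operatorname{diag}\left(\frac{\delta_i}{\gamma(\delta_i)}\right) \tag{3}
$$
for an invertible $W=[w_1,\dots,w_d]$ and some $\delta_i\in[\tau,\infty]$. We write
$$
P=[p_1,\dots,p_d]=(W')^{-1},\qquad \Omega=(WW')^{-1},\qquad U_\delta=\operatorname{span}\{w_i:\delta_i=\delta\}.
$$

**Proposition 2.** *Suppose $R(\infty)\succ0$. Then*
$$
\ell=-\log\det WW'+\sum_{i=1}^dw_i'R(\delta_i)w_i , \tag{4}
$$
*and the sublevel sets of (4) are compact. At a critical point,*
$$
R(\delta_i)w_i=p_i,\qquad i=1,\dots,d. \tag{5}
$$
*Moreover, on $U_\delta$ the quadratic form $\dot R(\delta)$ is zero if $\tau<\delta<\infty$, nonnegative if $\delta=\tau$, and nonpositive if $\delta=\infty$. At infinity the derivative is taken in $-1/\delta$.*

*Proof.* By (3), $F_j^{-1}=\sum_i\gamma(\delta_i)(g_j+\delta_i)^{-1}w_iw_i'$. By the definition of $\gamma$, $n^{-1}\sum_j\log\det F_j=-\log\det WW'$. This gives (4). Compactness follows from $R(\delta)\succeq R(\infty)/17$.

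Along a smooth curve in $\mathcal P_\tau$ that starts at a critical point, the initial derivative of $\ell$ is nonnegative. Varying $w_i$ gives (5). Varying $\delta_i$ gives the stated sign of $w_i'\dot R(\delta_i)w_i$. An orthogonal transformation of the columns that share a ratio $\delta$ does not change the point, and it can make any nonzero vector of $U_\delta$ proportional to a column. ∎

In particular, a critical point satisfies
$$
\rho(w,\delta)\le b(\delta)\qquad\text{for all }\delta<\infty\text{ and all }0\ne w\in U_\delta. \tag{6}
$$

## 3 False common trends

Define the *critical dimension*
$$
s_\tau=\frac n\pi\,b(\tau)^{-1/4}.
$$
By Proposition 1,
$$
s_0\sim\frac{(420\,n)^{1/4}}{\pi},\qquad s_\tau\asymp n\,(\tau+n^{-4})^{3/16}. \tag{7}
$$
Fix a number $a>0$. From now on $c$ and $C$ denote positive constants that depend only on $a$ and $\kappa$. In the proofs they may change from line to line.

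**Theorem 1.** *There are $c$ and $C$ such that, for $d\le cn$ and $\tau\in[0,1]$, each of the following statements holds with probability at least $1-C\exp(-cn^{1/4})$.*

*(a) Suppose that all the true ratios are at least $a$ and that $d\le cs_\tau$. Then $\mathcal L$ has exactly one critical point in $\mathcal P_\tau$.*

*(b) Suppose that at least $r$ true ratios are at least $a$, the others being arbitrary. Then for every integer $s$ with $Cs_\tau\le s<r$, every maximizer of $\mathcal L$ among the points of trend rank at most $s$ has the following properties.*

- *It has trend rank exactly $s$, and it is a local maximum of $\mathcal L$ on the whole of $\mathcal P_\tau$.*
- *Its log-likelihood is below the global maximum by at least $n(r-s)\log(n/r)$.*
- *On every continuous path in $\mathcal P_\tau$ from it to a point of higher likelihood, $\mathcal L$ first falls by at least $c(s^4/n)^{1/3}$.*

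The last property does not depend on the parametrization. No method that moves continuously uphill can leave these points, and the required descent diverges when $s/n^{1/4}\to\infty$.

The next theorem gives the exact location of the first spurious maximum.

**Theorem 2.** *Let $n\to\infty$ with $a$ and $\kappa$ fixed, while $d$, $r$, $\tau$ and the true parameters may vary. Suppose that $d/n\to0$, that at least $r$ true ratios are at least $a$, and that $r/s_\tau\to\infty$. Then for each $\varepsilon\in(0,1)$, with probability tending to one:*

*(a) no critical point has trend rank below $(1-\varepsilon)s_\tau$;*

*(b) all but at most $\varepsilon s_\tau$ of the integers in $[s_\tau,r)$ are trend ranks of spurious local maxima.*

*In particular, for $\tau=0$ the smallest number of common trends at a local maximum is $(1+o_p(1))(420N)^{1/4}/\pi$.*

This limit involves neither $d$ nor the covariance matrices. The constant can be read from (2). Once $s$ trends are fitted, the remaining aggregates have little weight on the first $s$ frequencies, and the largest value of $\rho$ among them is about $1/g_s\approx(n/\pi s)^4$. The score keeps their ratios at the floor when this value is below $b(\tau)$, that is, when $s>s_\tau$.

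Theorem 1 and (7) also determine the order of the floor that is needed.

**Corollary 1.** *Suppose that all the true ratios are at least $a$. There are $c$ and $C$ such that the following holds for $Cn^{1/4}\le d\le cn$, with probability at least $1-C\exp(-cn^{1/4})$. If $\tau\ge C(d/n)^{16/3}$, there is exactly one critical point in $\mathcal P_\tau$. If $\tau\le c(d/n)^{16/3}$, there are at least $d/2$ spurious local maxima.*

**Remark 1.** The spurious maxima give very poor trends. Take $\tau=0$ in Theorem 1(b). The kernel of the fitted $\Sigma_\xi$ has dimension $d-s$. It therefore contains an $(r-s)$-dimensional space of aggregates whose true ratio is at least $a$. For each of these aggregates the extracted trend is a straight line.

### 3.1 Likelihood maximization through aggregation

META combines the univariate fits of $d(d+1)/2$ aggregates linearly. If all aggregates are allowed, there is another way to combine them:
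$$
\text{maximize }\log\det\Omega\quad\text{over }\Omega\succ0,\quad\text{subject to }\ w'\Omega w\le\omega(w)\ \text{ for all }w. \tag{8}
$$
This is a convex program. Its constraints are equivalent to $\Omega\preceq R(\delta)$ for all $\delta\in[\tau,\infty]$. It is a minimal ellipsoid problem, and the next result is the classical duality of John (1948) and Kiefer & Wolfowitz (1960) applied to (4).

**Proposition 3.** *Suppose that a point satisfies (5) and that its matrix $\Omega$ is feasible for (8). Then the point maximizes $\mathcal L$ on $\mathcal P_\tau$, and $\Omega$ is the unique solution of (8).*

*Proof.* For any feasible $\tilde\Omega$ and any point with matrix $\tilde W$, formula (4) gives
$$
\ell\ge-\log\det\tilde W\tilde W'+\operatorname{tr}(\tilde\Omega\tilde W\tilde W')\ge d+\log\det\tilde\Omega .
$$
By (5), the given point has $\ell=d+\log\det\Omega$. So both the point and $\Omega$ are optimal. Uniqueness follows from the strict concavity of $\log\det$. ∎

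**Theorem 3.** *Suppose that $d\le cn$ and $\tau\in[0,1]$, and that either all the true ratios are at least $a$ or $\tau\ge a$. With probability at least $1-Ce^{-cn}$, the maximizer of $\mathcal L$ on $\mathcal P_\tau$ is unique and all its ratios are at least $c$. It is obtained from the solution $\hat\Omega$ of (8) as follows. The kernels of $R(\delta)-\hat\Omega$, $\delta\in[\tau,\infty]$, decompose $\mathbb R^d$ into a direct sum, and on each of them*
$$
\hat\Sigma_\epsilon w=\frac1{\gamma(\delta)}\hat\Omega w,\qquad \hat\Sigma_\xi w=\frac\delta{\gamma(\delta)}\hat\Omega w. \tag{9}
$$

Thus, when the true ratios are at least $a$, the univariate fits determine the exact estimator even where the likelihood has many spurious maxima. Moreover, for small $d/n$, the floor $C(d/n)^{16/3}$ does not move the global maximum.

## 4 Detrending multiple time series: orders of magnitude

Proposition 1 gives $s_0\approx1.44\,n^{1/4}$, and $s_\tau\approx2^{3/8}n\tau^{3/16}/\pi$ for $n^{-4}\ll\tau\ll1$. The table evaluates these formulas.

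| Sample | $n$ | $s_0$ | Floor $\tau$ | $s_\tau$ |
|---|---|---|---|---|
| 50 years, quarterly | 200 | 5.4 | $1/1600$ | 21 |
| 40 years, monthly | 477 | 6.7 | $1/14400$ | 33 |

The second row has the sample size and the floor used by Poloni & Sbrana (2015) for eight industrial production series. A system of that size is already at the scale of the critical dimension. Imposing their floor during the maximization raises this scale about five times. To reach $s_0=30$ without a floor would take about $188{,}000$ observations.

These figures indicate scales only. The constants in Theorem 1 are not explicit, Theorem 2 is asymptotic, and we make no claim about that particular data set.

## 5 Conclusions

When the true ratios are bounded away from zero and $d/N$ is small, the likelihood of the multivariate smooth-trend model loses unimodality at a dimension of order $N^{1/4}$. Beyond it there is a whole sequence of local maxima that report cointegration where there is none. Convergence of an optimizer to a reduced-rank estimate is then not evidence of common trends. A floor of order $(d/N)^{16/3}$ on the ratios, or the convex program (8), avoids the problem.

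We have not determined the constant in the value of $d$ at which the first spurious maximum appears, nor how often a given algorithm reaches one from a given starting point. The same questions for the local level model and for models with seasonal components are left for future work.

## 6 Proofs of the theorems

### 6.1 Probability bounds

All the statements are invariant under invertible linear transformations of $y_t$. So we assume $\Sigma_\epsilon^0+\Sigma_\xi^0=I$, which gives $F_j^0\preceq16I$. Put $\nu=\operatorname{tr}\Sigma_\xi^0$. If $r$ true ratios are at least $a$, there is an $r$-dimensional subspace $U^0$ on which $w'\Sigma_\xi^0w\ge a|w|^2/(1+a)$. Hence $cr\le\nu\le d$. Let $Z_m$ be the $m\times d$ matrix with rows $z_1',\dots,z_m'$.

Stack all the standardized noises in a vector $\chi$. The Hanson-Wright inequality (Rudelson & Vershynin (2013), Theorem 1.1) states that for every matrix $M$,
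$$
\mathbb P\left(|\chi'M\chi-\operatorname{tr}M|>x\right)\le2\exp\left(-c\min\left(x^2/\|M\|_F^2,\ x/\|M\|\right)\right).
$$
Let $S$ be a symmetric $k\times k$ random matrix. Suppose that for each unit vector $v$ we have $v'Sv=|L_v\chi|^2$, with $L_v$ deterministic, $\|L_v\|\le C$ and $\mathbb E\,v'Sv\le t$. Then $\|L_v'L_v\|_F^2\le Ct$. A union bound over a $1/4$-net of the sphere, with at most $9^k$ points, gives
$$
\|S-\mathbb ES\|\le C\left(\sqrt{t(k+u)}+k+u\right)\quad\text{with probability at least }1-2e^{-u}. \tag{10}
$$

This applies to $Z_m'Z_m$, restricted to any fixed subspace, with $t=16m$. It also applies to $Z_mAZ_m'$ for a deterministic $0\preceq A\preceq17I$. In that case $k=m$ and the mean is $\operatorname{diag}(\operatorname{tr}AF_j^0)$. We can take $t=C(\nu+m)$, because $g_jd\le Cj$.

**Lemma 1.** *Let $d\le cn$. There are constants $K$ and $c_0$ such that the following hold.*

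*(A) With probability at least $1-2e^{-cn}$, $\ \frac12I\preceq R(\infty)\preceq7I$.*

*(B) For each $q\ge r$, with probability at least $1-Ce^{-q}$, we have $|Z_mw|^2\asymp m|w|^2$ for all $w\in U^0$ and $Kq\le m\le n$.*

*(C) Put $m_0=\lfloor c_0\nu\rfloor$. With probability at least $1-Ce^{-c\nu}$, we have $Z_{m_0}Z_{m_0}'\succeq\frac\nu2I$ and, for $1\le m\le n$,*
$$
\|Z_m\|^2\le C(m+\nu),\qquad \Big\|\sum_{j>m}\frac{z_jz_j'}{g_j}\Big\|\le\frac{C(m+\nu)}{g_m}. \tag{11}
$$

*Proof.* For (A), note that $\mathbb ER(\infty)=6\Sigma_\epsilon^0+\Sigma_\xi^0$ lies between $I$ and $6I$, and take $u=cn$ in (10). For (B), take $k=r$ and $u=m/K$ with $K$ large, and sum the failure probabilities over $m$.

For (C), apply (10) to $Z_mZ_m'$, whose mean lies between $\nu I$ and $(\nu+Cm)I$. For the lower bound take $m=m_0$ and $u=c_0\nu$, with $c_0$ small. For the first bound in (11) take $u=m+\nu$ and sum over $m$. The second bound follows by splitting the sum into the blocks $2^km<j\le2^{k+1}m$, on which $g_j\ge c\,16^kg_m$. ∎

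### 6.2 Proof of Theorem 1(b)

We work on the events (A), (B) with $q=r$, and (C). They have the required probability, since $r>Cs_\tau\ge cn^{1/4}$. By taking the constant in $s\ge Cs_\tau$ large, we may assume $s\ge2$ and $m_0\asymp\nu$.

For $0\le s<d$ and $\boldsymbol\delta=(\delta_{s+1},\dots,\delta_d)\in[\tau,1]^{d-s}$, let $\Psi(\boldsymbol\delta)$ be the minimum of (4) over $W$ and $\delta_1,\dots,\delta_s\in[\tau,\infty]$. We call the minimizers *partial minimizers*. The number $\ell_s=\Psi(\tau,\dots,\tau)$ is the minimum of $\ell$ over the points of trend rank at most $s$. We write $\ell_d$ for the global minimum.

A partial minimizer satisfies (5). So $w_i'R(\delta_i)w_i=1$ for all $i$, and $\ell=d-\log\det WW'$. It follows from (4) that $W$ maximizes $|\det W|$ subject to
$$
w_k\in B:=\{w:\omega(w)\le1\}\quad(k\le s),\qquad w_i'R(\delta_i)w_i\le1\quad(i>s). \tag{12}
$$
By (A) and Proposition 1, $\{|w|^2\le1/7\}\subset B\subset\{|w|^2\le34\}$.

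**Lemma 2.** *Let $\bar\delta\in(\tau,1]$ and $\theta\ge0$. Suppose that for all $\boldsymbol\delta\in[\tau,\bar\delta]^{d-s}$, every partial minimizer has $b(\delta_i)-\rho(w_i,\delta_i)\ge\theta$ for all $i>s$. Then every point whose $(s+1)$-th largest ratio $\delta_{(s+1)}$ is at most $\bar\delta$ satisfies*
$$
\ell\ge\ell_s+\theta\,(\delta_{(s+1)}-\tau).
$$
*In particular, every maximizer among the points of trend rank at most $s$ is a local maximum on $\mathcal P_\tau$.*

*Proof.* All partial minimizers lie in one compact set, so $\Psi$ is Lipschitz. Restrict $\Psi$ to the segment from $(\tau,\dots,\tau)$ to $\boldsymbol\delta$, and consider a point where this restriction is differentiable. Freezing a partial minimizer at that point in (4) gives a smooth function that touches $\Psi$ from above. The two derivatives along the segment therefore agree.

By (2), the partial derivatives of the frozen function are $b(\delta_i)-\rho(w_i,\delta_i)\ge\theta$. Integration gives $\Psi(\boldsymbol\delta)\ge\ell_s+\theta\sum_{i>s}(\delta_i-\tau)$. We apply this to the $d-s$ smallest ratios of the given point. The last claim follows because $\delta_{(s+1)}$ is continuous on $\mathcal P_\tau$. ∎

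The next lemma is the main estimate. It uses column exchanges, as in the maximal volume methods of Gu & Eisenstat (1996) and Goreinov & Tyrtyshnikov (2001).

**Lemma 3.** *For $2\le s<r$, every partial minimizer has $\rho(w_i,\delta_i)\le C(n/s)^4$ for all $i>s$.*

*Proof.* Fix $i>s$ and write $R=R(\delta_i)$. We first show that $p_i$ is short.

Take $k\le s$, a vector $v\in B$, and a vector $u$ with $u'Ru\le1$. We may replace $w_k$ by $v$, or $w_i$ by $u$, or both, without violating (12). By Cramer's rule and maximality,
$$
|p_k'v|\le1,\qquad|p_i'u|\le1,\qquad|(p_k'v)(p_i'u)-(p_i'v)(p_k'u)|\le1 .
$$
Hence $|p_i'v|\,|p_k'u|\le2$. Maximizing over $|v|^2\le1/7$ and over $u$ gives
$$
|p_i|^2\;p_k'R^{-1}p_k\le28\qquad(k\le s). \tag{13}
$$

Let $W_1$ and $P_1$ consist of the first $s$ columns of $W$ and $P$, so that $P_1'W_1=I_s$. Put $m=\lfloor s/2\rfloor$, and let $\Pi$ be the orthogonal projector of $\mathbb R^s$ onto the kernel of $Z_mW_1$. Its rank is at least $s/2$, so
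$$
\frac s2\le\operatorname{tr}(P_1'W_1\Pi)\le\|R^{-1/2}P_1\|_F\,\|R^{1/2}W_1\Pi\|_F .
$$
By (13), the square of the first factor is at most $28s/|p_i|^2$. Only the terms of $R$ with $j>m$ contribute to the second factor. By (11), $\gamma(\delta_i)\le7$ and $\|W_1\|_F^2\le34s$, its square is at most $Cs(s+\nu)/(ng_s)$. Since $s<r\le C\nu$, we obtain
$$
|p_i|^2\le\frac{C\nu}{ng_s}. \tag{14}
$$

Now put $v_j=\sqrt{\gamma(\delta_i)/n}\;z_j'w_i/(g_j+\delta_i)$. From $w_i'Rw_i=1$, (2) and (5),
$$
\sum_j(g_j+\delta_i)v_j^2=1,\qquad\rho(w_i,\delta_i)=\sum_jv_j^2,\qquad\sum_jv_jz_j=\sqrt{n/\gamma(\delta_i)}\;p_i. \tag{15}
$$
The first identity and (11) give
$$
\sum_{j>m_0}v_j^2\le\frac1{g_{m_0}},\qquad\Big|\sum_{j>m_0}v_jz_j\Big|^2\le\frac{C\nu}{g_{m_0}} .
$$
By (C) and the third identity,
$$
\frac\nu2\sum_{j\le m_0}v_j^2\le\Big|\sum_{j\le m_0}v_jz_j\Big|^2\le2n|p_i|^2+\frac{C\nu}{g_{m_0}} .
$$
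Together with (14) and $g_{m_0}\ge cg_s$, these bounds give $\rho(w_i,\delta_i)\le C/g_s$. ∎

Put $\bar\delta=c_1(s/n)^{16/3}$. By (7), for any fixed $c_1$ we have $\bar\delta\ge2(\tau+n^{-4})$ once the constant in $s\ge Cs_\tau$ is large enough. Then $b(\bar\delta)\ge c\,c_1^{-3/4}(n/s)^4$. Choose $c_1\le1$ so that this is at least twice the bound of Lemma 3. Since $b$ is decreasing, Lemma 2 applies with $\theta=b(\bar\delta)/2$. This proves local maximality.

A path from the restricted maximizer must reach $\delta_{(s+1)}=\bar\delta$ before it can reach a higher likelihood. At that moment $\mathcal L$ has fallen by at least
$$
\frac n8\,\bar\delta\,b(\bar\delta)\ge cn\bar\delta^{1/4}\ge c\,(s^4/n)^{1/3}.
$$

It remains to compare the values $\ell_s$. We have $\tau\le(r/n)^4$. Use (B) with $m=\lceil Kr\rceil$. For $w\in U^0$ and $r\le cn$,
$$
w'R(\tau)w\ge\frac{cm|w|^2}{n(g_m+\tau)}\ge c\,(n/r)^3|w|^2\ge(n/r)^2\,w'R(\infty)w .
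$$
Let $0\le k<r$, and take a partial minimizer that attains $\ell_k$. The span of its last $d-k$ columns meets $U^0$ nontrivially. After an orthogonal transformation of these columns, we may assume $w_{k+1}\in U^0$. Change the ratio of this column to $\infty$ and multiply the column by $n/r$. Its quadratic term in (4) does not increase. Hence
$$
\ell_k-\ell_{k+1}\ge2\log(n/r),\qquad0\le k<r. \tag{16}
$$
For $k=s-1$ this shows that the trend rank is exactly $s$. Summing over $s\le k<r$ gives the stated distance from the global maximum. ∎

### 6.3 Proof of Theorem 2

We work on the same events, whose probability tends to one. We have $s_\tau\to\infty$ and $s_\tau=o(\nu)$. By (7), $\tau\le C(s_\tau/n)^{16/3}$. So $\tau\to0$, $\tau b(\tau)\to0$, and (16) holds. By Proposition 1,
$$
(g_j+\tau)\,b(\tau)=(j/s_\tau)^4+o(1),\quad\text{uniformly for }j/s_\tau\text{ bounded}. \tag{17}
$$

**Part (a).** Let $m=\lceil(1-\varepsilon)s_\tau\rceil$, and suppose that a critical point has trend rank less than $m$. Consider the vectors
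$$
w=Z_{m_0}'(Z_{m_0}Z_{m_0}')^{-1}x,\qquad x\in\mathbb R^{m_0},\quad x_j=0\text{ for }j>m .
$$
They form a space of dimension $m$, which must contain a nonzero $w\in U_\tau$. For this vector, $Z_{m_0}w=x$ and $|w|^2\le2|x|^2/\nu$.

In the denominator of $\rho(w,\tau)$, the first $m$ terms sum to at least $|x|^2/(g_m+\tau)$. The terms with $m<j\le m_0$ vanish. By (11), the remaining terms sum to at most $C|x|^2/g_{m_0}$, which is negligible in comparison. Hence $\rho(w,\tau)\ge(1-o(1))/(g_m+\tau)$. By (17) this exceeds $b(\tau)$, in contradiction with (6).

**Part (b).** Theorem 1(b) covers $s\ge Cs_\tau$, so we consider $s\le Cs_\tau$. Choose integers $k$ and $m$ with $s_\tau\ll k\ll m\ll\nu$. Define the norm
$$
h(p)=\max_{w\in B}p'w=\max_{\tau\le\delta\le\infty}\left(p'R(\delta)^{-1}p\right)^{1/2}\le C|p| .
$$

*Step 1. The image of $B$ on the first $m$ frequencies is almost round.* As in Dvoretzky's theorem (see Milman (1971)), we claim that there is a random $\sigma$ with $\sigma^2\ge c\nu$ such that
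$$
\sigma|v|\le h(Z_m'v)\le(1+o_p(1))\,\sigma|v|\qquad\text{for all }v\in\mathbb R^m. \tag{18}
$$
Let $\sigma$ be the minimum of $h(Z_m'v)$ over unit vectors. Then $\sigma^2\ge\nu/14$ by (A) and (C).

For $\delta\le\tilde\delta<\infty$ we have $R(\tilde\delta)\preceq\exp\big(\int_\delta^{\tilde\delta}b\big)R(\delta)$, where $b(x)\le Cx^{-3/4}$. Also $R(\infty)\preceq(1+16/\delta)R(\delta)$. So for each $\eta>0$ there is a finite set $\mathcal G\subset(0,\infty]$, independent of $n$, such that for large $n$
$$
\max_{\delta\in\mathcal G}p'R(\delta)^{-1}p\le h(p)^2\le(1+\eta)\max_{\delta\in\mathcal G}p'R(\delta)^{-1}p .
$$

Fix $\delta\in\mathcal G$ and put $A=(\mathbb ER(\delta))^{-1}\preceq17I$. Since $d/n\to0$, (10) applied to $nR(\delta)$ gives $\|R(\delta)^{-1}-A\|=o_p(1)$. Next apply (10) to $Z_mAZ_m'$, and use $g_md\le Cm=o(\nu)$ and $\|Z_m\|^2\le C\nu$. We get
$$
\left\|Z_mR(\delta)^{-1}Z_m'-\operatorname{tr}(A\Sigma_\xi^0)\,I\right\|=o_p(\nu).
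$$
So the maximum and the minimum of $h(Z_m'v)^2$ over unit vectors have ratio at most $1+\eta+o_p(1)$. Since $\eta$ is arbitrary, (18) follows.

Let $Y=\operatorname{diag}(g_j+\tau)^{-1/2}Z_n$. For $u\in\mathbb R^n$, put $v_j=u_j/\sqrt{g_j+\tau}$. Subscripts $\le m$ and $>m$ denote the corresponding parts of a vector. By (18) and (11),
$$
\sigma|v_{\le m}|-\frac{C\sigma|u_{>m}|}{\sqrt{g_m}}\ \le\ h(Y'u)\ \le\ (1+o_p(1))\,\sigma|v_{\le m}|+\frac{C\sigma|u_{>m}|}{\sqrt{g_m}}. \tag{19}
$$

*Step 2. Maximal volumes.* Let $V_s$ be the maximum of $\det(W_1'Y'YW_1)$ over the matrices $W_1$ with $s$ columns in $B$, and let $V_0=1$. Since $(g_k+\tau)/g_m\to0$, the upper bound in (19) and the Cauchy-Schwarz inequality give
$$
h(Y'u)^2\le(1+o_p(1))\,\sigma^2\sum_j\frac{u_j^2}{g_{\min(j,k)}+\tau}.
$$
Thus $YB$ lies in an ellipsoid whose squared semi-axes are the coefficients on the right. By Hadamard's inequality,
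$$
V_s\le\prod_{j\le s}\frac{(1+o_p(1))\,\sigma^2}{g_j+\tau}\qquad(s\le k),
$$
with the same $o_p(1)$ term in all factors.

For a lower bound, take $W_1$ that attains $V_s$. There is a unit vector $u$, supported on the first $s+1$ coordinates, that is orthogonal to the columns of $YW_1$. Append to $W_1$ a vector of $B$ that attains $h(Y'u)$. By (19),
$$
V_{s+1}\ge V_s\,h(Y'u)^2\ge\frac{V_s\,\sigma^2}{g_{s+1}+\tau}.
$$
Define $\zeta_s$ by
$$
\frac{V_{s+1}}{V_s}=\frac{e^{\zeta_s}\sigma^2}{g_{s+1}+\tau}.
$$
The two bounds show that $\zeta_s\ge0$ and $\sum_{s\le Cs_\tau}\zeta_s=o_p(s_\tau)$. So $e^{\zeta_s}\le1+\varepsilon/2$ for all but $o_p(s_\tau)$ of these values of $s$.

*Step 3. The sign of the score.* Take $\boldsymbol\delta=(\tau,\dots,\tau)$. Under (12) we have $\det(W'R(\tau)W)\le\det(W_1'R(\tau)W_1)$. Equality holds when the last $d-s$ columns are $R(\tau)$-orthonormal and $R(\tau)$-orthogonal to $W_1$. Since $R(\tau)=\gamma(\tau)Y'Y/n$, it follows that
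$$
e^{\ell_s-\ell_{s+1}}=\frac{\gamma(\tau)}n\,\frac{V_{s+1}}{V_s}.
$$

Take any partial minimizer and any $i>s$. Replacing $w_i$ by a vector of $B$ gives, after reordering, a matrix that satisfies (12) with $s+1$ in place of $s$. By Cramer's rule, $h(p_i)^2\le e^{\ell_s-\ell_{s+1}}$.

Let $v$ be the vector in (15), and put $u_j=v_j\sqrt{g_j+\tau}$. Then $|u|=1$ and $Y'u=\sqrt{n/\gamma(\tau)}\,p_i$. Hence $h(Y'u)^2\le V_{s+1}/V_s$. The lower bound in (19) now gives
$$
\sqrt{\rho(w_i,\tau)}\le|v_{\le m}|+g_m^{-1/2}\le\left(\frac{e^{\zeta_s}}{g_{s+1}+\tau}\right)^{1/2}+Cg_m^{-1/2}.
$$
Note that $1/g_m=o(b(\tau))$. If $s\ge(1+\varepsilon/2)s_\tau$ and $e^{\zeta_s}\le1+\varepsilon/2$, then (17) yields
$$
\rho(w_i,\tau)\le\left((1+\varepsilon/2)^{-3}+o(1)\right)b(\tau)<b(\tau).
$$

As $\boldsymbol\delta\to(\tau,\dots,\tau)$, every limit point of partial minimizers is a partial minimizer at $(\tau,\dots,\tau)$. By compactness, the inequality $\rho(w_i,\delta_i)<b(\delta_i)$ therefore holds for all partial minimizers on some cube $[\tau,\bar\delta]^{d-s}$ with $\bar\delta>\tau$. Lemma 2 with $\theta=0$ gives a local maximum. By (16), it is spurious and has trend rank $s$. At most $\varepsilon s_\tau/2+o_p(s_\tau)$ integers of $[s_\tau,r)$ have been excluded. ∎

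### 6.4 Proofs of Theorem 1(a) and Theorem 3

We first treat a floor that is bounded away from zero. In the next lemma and its proof, the constants depend on $\tau_0$ and $\kappa$.

**Lemma 4.** *Let $0<\tau_0\le\tau\le1$ and $d\le cn$, with arbitrary true ratios. With probability at least $1-Ce^{-cn}$ there is exactly one critical point in $\mathcal P_\tau$, and it satisfies*
$$
R(\delta)\succeq\Omega,\qquad\ker(R(\delta)-\Omega)=U_\delta\qquad\text{for all }\delta\in[\tau,\infty]. \tag{20}
$$

*Proof. Step 1. A coordinate in which the mean is affine.* Put $\lambda=1/\delta\in[0,1/\tau]$. Let $\alpha_j$ be weights proportional to $(1+\lambda g_j)^{-1}$ with sum one, and let $x=\sum_j\alpha_jg_j$. Then $\alpha_j\asymp1/n$ and
$$
-\frac{dx}{d\lambda}=\frac12\sum_{j,k}\frac{\alpha_j\alpha_k(g_j-g_k)^2}{(1+\lambda g_j)(1+\lambda g_k)}\asymp1,
$$
because $n^{-1}\operatorname{tr}(G-6I)^2\ge16$ for $n\ge2$. So $x$ increases with $\delta$ and ranges over an interval $J=[x_-,x_+]\subset[c,6]$ of length at least $c$. For the rest of this proof, derivatives are taken in $x$.

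Put $\phi=1/(\gamma b)$, so that $\phi\asymp1$. Since $x+\delta=1/b$, we have $\phi=(x+\delta)/\gamma(\delta)$. The partial derivative of this expression in $\delta$ vanishes, so $\dot\phi=1/\gamma$. Also $d(1/\gamma)/d\lambda=\delta^2b/\gamma\asymp1$. Hence $-\ddot\phi\asymp1$. Finally,
$$
M(x):=\phi R=\sum_j\alpha_jz_jz_j'=\Sigma_\xi^0+x\Sigma_\epsilon^0+E(x),\qquad E(x)=\sum_j\alpha_j(z_jz_j'-F_j^0).
$$

The numbers $n\alpha_j$ and their first four derivatives are the values at $g_j$ of uniformly bounded and uniformly Lipschitz functions on $[0,16]$. Summation by parts therefore bounds the norms of $E$ and of its first four derivatives by
$$
\frac Cn\max_m\|Z_m'Z_m-\mathbb EZ_m'Z_m\|.
$$
By (10) and a union bound, this is at most any prescribed constant $\eta>0$ with probability at least $1-Ce^{-cn}$, provided that $c$ is small. For small $\eta$ we then have $M(x)\succeq cI$ on $J$.

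*Step 2. A factorization.* Take a critical point. Let $x_i$ correspond to $\delta_i$, and put $X=\operatorname{diag}(x_i)$ and
$$
Q(x)=W'M(x)W-\phi(x)I=\phi\,W'(R-\Omega)W .
$$
By (5), $Q(x_i)e_i=0$. By symmetry, the entry $Q_{ik}$ vanishes at both $x_i$ and $x_k$. By Proposition 2, on a block of indices with a common value of $x_i$, the matrix $\dot Q(x_i)$ is zero if $x_i$ is interior. It is positive semidefinite if $x_i=x_-$ and negative semidefinite if $x_i=x_+$.

Apply Newton's interpolation formula to $Q_{ik}$ at the nodes $x_i,x_k$. The affine part of $M$ has zero second divided differences, so
$$
Q(x)=(x-x_-)\Lambda_-+(x_+-x)\Lambda_++(xI-X)\big(\Phi(x)+H(x)\big)(xI-X). \tag{21}
$$
Here $\Lambda_\pm\succeq0$ is supported on the indices with $x_i=x_\pm$, and
$$
\Phi(x)=\operatorname{diag}(-\phi[x_i,x_i,x]),\qquad H_{ik}(x)=(W'EW)_{ik}[x_i,x_k,x],
$$
with square brackets denoting divided differences. By Step 1, $cI\preceq\Phi(x)\preceq CI$.

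*Step 3. A bound on $H$.* We use a standard device from the theory of double operator integrals (see Birman & Solomyak (2003)). Expand $W'\ddot EW$ in a cosine series on $J$, and write the series as $\sum_{l\in\mathbb Z}C_le^{\mathrm i\theta_lx}$ with $\theta_l=\pi l/(x_+-x_-)$. Two integrations by parts give $\|C_l\|\le C\eta\|W\|^2/(1+l^2)$.

The Hermite-Genocchi formula states that $f[x_i,x_k,x]=\int\ddot f(t_0x+t_1x_i+t_2x_k)\,dt_1dt_2$, where the integral is over $t_0,t_1,t_2\ge0$ with sum one. Therefore
$$
H(x)=\sum_l\int e^{\mathrm i\theta_lt_0x}\,e^{\mathrm i\theta_lt_1X}\,C_l\,e^{\mathrm i\theta_lt_2X}\,dt_1dt_2 .
$$
The exponentials are unitary, so $\|H(x)\|\le C\eta\|W\|^2$.

*Step 4. Conclusion.* Split $W$ into the columns $W_{\mathrm f}$ with finite ratio and the columns $W_\infty$ with infinite ratio. At $x=x_-$, the principal submatrix of (21) on the first group contains no term from $\Lambda_\pm$. Since $M\succeq cI$, we get $\|W_{\mathrm f}\|^2\le C+C\eta\|W\|^2$. For the second group, $W_\infty'M(x_+)W_\infty=\phi(x_+)I$ gives $\|W_\infty\|^2\le C$.

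For small $\eta$ it follows that $\|W\|^2\le C$, and then that $\Phi+H\succ0$ on $J$. By (21), $Q(x)\succeq0$, and its kernel is spanned by the $e_i$ with $x_i=x$. This is (20).

By Proposition 3, all critical points have the same $\Omega$. By (20), they have the same spaces $U_\delta$. These data determine the point, because (3) is equivalent to (9) on each $U_\delta$. A critical point exists, since the maximum is attained. ∎

**Proof of Theorem 1(a).** Here $U^0=\mathbb R^d$. Let $c_2$ and $\delta_0$ be small constants, put $q=c_2s_\tau$, and suppose $d\le q$. We work on the events (A) and (B). For $\tau\le\delta\le\delta_0$, put
$$
m=\left\lceil\max(Kq,\ n\delta^{1/4})\right\rceil\le n ,
$$
so that $\delta\le Cg_m$.

In the denominator of $\rho(w,\delta)$, the first $m$ terms sum to at least $cm|w|^2/g_m$. By (B) on dyadic blocks, the other terms sum to at most $Cm|w|^2/g_m$. Hence for every $w\neq0$,
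$$
\rho(w,\delta)\ge\frac c{g_m}\ge c\min\left((n/q)^4,\ 1/\delta\right).
$$
On the other hand,
$$
b(\delta)\le b(\tau)=(c_2/\pi)^4(n/q)^4,\qquad b(\delta)\le C\delta_0^{1/4}/\delta .
$$
For small $c_2$ and $\delta_0$ we get $\rho(w,\delta)>b(\delta)$. By (6), no critical point has a ratio in $[\tau,\delta_0]$.

Every critical point of $\mathcal P_\tau$ thus lies in $\mathcal P_{\max(\tau,\delta_0)}$ and is critical there. Lemma 4 shows that there is at most one, and the global maximum is one. Since $q\ge cn^{1/4}$, the probability is as stated. ∎

**Proof of Theorem 3.** If $\tau\ge a$, the result follows from Lemma 4 and Proposition 3. Suppose instead that all the true ratios are at least $a$. Use (A), and (B) with $q=c_3n$ and $m=\lceil Kq\rceil$. If $c_3$ is small, then for all $\delta\le c_3^4$,
$$
R(\delta)\succeq\frac{cm}{n(g_m+\delta)}I\succeq c\,c_3^{-3}I\succ R(\infty). \tag{22}
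$$
Changing such a ratio to $\infty$ lowers (4), so no global maximizer has a ratio at or below $c_3^4$.

The global maximizer is therefore the unique critical point of $\mathcal P_{\tilde\tau}$, where $\tilde\tau=\max(\tau,c_3^4)$. It satisfies (20) on $[\tilde\tau,\infty]$. For $\tau\le\delta<\tilde\tau$, (22) gives $R(\delta)\succ R(\infty)\succeq\Omega$. So (20) holds on all of $[\tau,\infty]$. Proposition 3 shows that $\Omega=\hat\Omega$, and (9) follows from (3). ∎
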